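\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\T}{\mathbb T}
\newcommand{\ii}{\mathrm i}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{question}{Question}

\title{The ALIF convergence conjecture for large matrices\\ and step length functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Adaptive Local Iterative Filtering (ALIF) algorithm extracts a component of a nonstationary signal by iterating a matrix $I-K_n$. This inner loop was conjectured to converge whenever the spectral symbol $\kappa$ of $\{K_n\}_n$ takes values in $[0,2]$. Barbarino and Cicone disproved the conjecture with a step length function and $n=3$. Since the symbol only describes the limit $n\to\infty$, we ask what happens for large $n$.

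For a fixed step length function with $0\le\kappa\le2$ we prove that $\rho(I-K_n)\le1+Cn^{-2}$, and that the exponent is optimal. If $0\le\kappa<2$ and all zeros in the frequency variable are double, we give a criterion in terms of the intervals on which $\kappa$ vanishes at a fixed frequency. When any two of them are nested or disjoint, the inner loop converges for all large $n$; this includes the counterexample of Barbarino and Cicone. Every other configuration is produced by some filter and length function for which it diverges for infinitely many $n$. For zeros of a common order $2r\ge4$ we give a stricter sufficient condition, which is necessary in the same sense when $2r\ge6$. Finally, for the quintic B-spline filter and a length that jumps from $9$ to $18$ grid points, the inner loop diverges for every large $n$.
\end{abstract}

\section{Introduction}

Many measured signals are sums of oscillations whose amplitudes and frequencies drift in time. The Empirical Mode Decomposition \cite{EMD} separates them by repeatedly subtracting a local mean built from envelopes. Iterative Filtering (IF) \cite{IF} computes that mean by convolution with a filter, and it converges when the filter is the convolution of another filter with itself. Adaptive Local Iterative Filtering (ALIF) \cite{ALIF} lets the filter length depend on the position, so that it can follow chirps. The price is that the averaging matrix $K_n$ is no longer symmetric.

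Cicone, Garoni and Serra-Capizzano \cite{CGS} showed that, for step or continuous length functions, the eigenvalues of $K_n$ are distributed according to a symbol $\kappa$. They conjectured that $0\le\kappa\le2$ implies convergence. Barbarino and Cicone \cite{BC} restated the conjecture for the inner loop, and refuted it with a $3\times3$ matrix that comes from a step length function. Other work bounds the error after finitely many iterations on model signals \cite{CW}, or modifies the algorithm so that it always converges \cite{BC2}.

A matrix of size three is far from the regime that the symbol describes, so one may wonder whether the conjecture becomes true when $n$ is large. Distribution and clustering theorems \cite{CGS,BC,BAM} cannot decide this, because they allow exceptional eigenvalues, and a single one can cause divergence. We are not aware of previous work on this question. For step length functions we obtain the following results.
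\begin{itemize}
\item The conjecture holds for large $n$ if $0<\kappa<2$. If $0\le\kappa\le2$, the spectral radius of $I-K_n$ exceeds $1$ by at most $O(n^{-2})$, and this order is attained.
\item Let $0\le\kappa<2$ have only double zeros. The zero set of $\kappa$ is a union of horizontal segments. It guarantees convergence for all large $n$ if and only if no two of these segments overlap partially when projected on the space axis. In particular, the counterexample of \cite{BC} converges for all large $n$.
\item The conjecture fails for all large $n$ for B-spline filters of order $6,8,\dots$ and a length function with a single jump, although these are double convolution filters.
\end{itemize}
Our convergence theorem also gives the asymptotic rate. It extends to these non-Hermitian matrices the laws of Kac, Murdock and Szeg\H o \cite{KMS} and Parter \cite{Parter} for the extreme eigenvalues of Hermitian Toeplitz matrices. The idea of explaining an instability by waves that bounce between two interfaces is taken from Trefethen's analysis of finite difference schemes \cite{Tref}. What is specific here is that the orders of the zeros of $\kappa$ fix the sizes of the reflection coefficients.

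Section \ref{sec:tools} introduces the tools, and Section \ref{sec:alif} recalls the method and states the question. Sections \ref{sec:conv} and \ref{sec:div} contain the convergence and divergence results. The technical lemmata are proved in Appendix \ref{sec:app}.

\section{Spectral analysis tools}\label{sec:tools}

We denote by $\T$ the unit circle, by $\rho$ the spectral radius, and by $S$ the shift $(Su)_j=u_{j+1}$ on sequences indexed by $\mathbb Z$. The letters $c,C$ without subscripts stand for positive constants, and $X\asymp Y$ means $cY\le X\le CY$.

\subsection{Piecewise Toeplitz matrices}

Fix \emph{breakpoints} $0=t_0<\dots<t_m=1$ and a partition of $[0,1]$ into $m$ intervals, called \emph{steps}. Step $s$ has endpoints $t_{s-1},t_s$ and length $\alpha_s>0$. Let $N_s=nt_s+O(1)$ be the number of grid points $x_j=j/(n-1)$, $0\le j<n$, that lie in the first $s$ steps, and put $n_s=N_s-N_{s-1}$.

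To step $s$ we attach a real Laurent polynomial $a_s(z)=a_s(1/z)$ of degree $d_s\ge0$, and we set $d_0=d_{m+1}=0$. The $n\times n$ matrix $K_n$ is defined by
\begin{equation}\label{eq:K}
(K_nu)_j=(a_s(S)u)_j,\qquad N_{s-1}\le j<N_s,
\end{equation}
where $u$ is extended by zero. Let $\Pi_s$ be the span of the monomials $z^l$ with $-d_{s+1}\le l<d_s$.

\begin{lemma}\label{lem:match}
Let $n$ be large, and suppose that no $a_s$ is identically equal to $\lambda$. Then $\lambda$ is an eigenvalue of $K_n$ if and only if there are sequences $u^1,\dots,u^m$, not all zero, such that $a_s(S)u^s=\lambda u^s$ and, with $u^0=u^{m+1}=0$,
\begin{equation}\label{eq:match}
\bigl(p(S)(u^{s+1}-u^s)\bigr)_{N_s}=0,\qquad p\in\Pi_s,\quad 0\le s\le m.
\end{equation}
\end{lemma}
\begin{proof}
The rows of $K_nu=\lambda u$ in step $s$ say that $u$ agrees on $[N_{s-1}-d_s,N_s+d_s)$ with a unique solution $u^s$. These intervals, together with $(-\infty,0)$ and $[n,\infty)$, cover $\mathbb Z$. Only consecutive ones meet, and they meet in $[N_s-d_{s+1},N_s+d_s)$. Condition \eqref{eq:match} says that the pieces agree there.
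\end{proof}

\subsection{Runs}\label{sub:runs}

Suppose that every $a_s$ is nonnegative on $\T$. At a zero $\zeta\in\T$ of order $2r$ we write
\[
a_s(\zeta e^{\ii\theta})=c_s(\zeta)\theta^{2r}(1+O(\theta)),\qquad g_s(\zeta)=c_s(\zeta)^{-1/(2r)}.
\]
We say that the symbol has \emph{order $2r$} if every zero on $\T$ of every $a_s$ has order exactly $2r$. In that case the zero sets $Z_s\subset\T$ are finite and closed under conjugation, and we call $(Z_1,\dots,Z_m)$ the \emph{zero pattern}.

\begin{definition}
Let the symbol have order $2r$. A \emph{run} $A$ consists of a frequency $\zeta_A\in\T$ and a maximal nonempty string of consecutive steps $s$ with $\zeta_A\in Z_s$. Let $J_A$ be the interior of the union of these steps. For $t_s\in\overline{J_A}$ put
\[
\sigma_A(s)=\begin{cases}2r,& t_s\in J_A,\\ r,& t_s\in\partial J_A,\end{cases}
\qquad\text{and}\qquad \sigma_{AB}=\sigma_A-\sigma_B .
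\]
The pattern is \emph{compatible} if, for any two runs $A,B$, the values of $\sigma_{AB}$ at the breakpoints of $\overline{J_A}\cap\overline{J_B}$ differ from each other by at most $1$.
\end{definition}

Since $\sigma_{AB}\in\{-r,0,r\}$, the condition has a simple geometric meaning.
\begin{itemize}
\item For $r=1$, it fails exactly when each of two intervals $J_A,J_B$ contains an endpoint of the other. So it means that any two of the intervals are nested or disjoint.
\item For $r\ge2$, it says that $\sigma_{AB}$ is constant. So it means that, whenever two different intervals $J_A,J_B$ intersect, one of them is a single step whose closure lies in the other.
\end{itemize}

To a run $A$ we associate the Dirichlet problem
\begin{equation}\label{eq:dir}
(-1)^rc_A(x)v^{(2r)}=\Lambda v,\qquad v\in H^{2r}(J_A)\cap H_0^r(J_A),
\end{equation}
where $c_A=c_s(\zeta_A)$ on step $s$. It is self-adjoint in $L^2(J_A,dx/c_A)$ and has discrete positive spectrum. If there is at least one run, $\Lambda_*>0$ denotes the least eigenvalue of all these problems.

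\subsection{The scattering matrix}

Assume only that $a_s\ge0$ on $\T$, and let $\lambda\ne0$ be a small number in the sector
\[
\Omega=\{\pi/4\le\arg\lambda\le7\pi/4\}.
\]
The $2d_s$ roots of $a_s-\lambda$ do not lie on $\T$. They are simple, because $a_s$ has finitely many critical values, so they depend holomorphically on $\lambda$. We call them the \emph{waves} of step $s$, and we regard waves of different steps as distinct. By symmetry, $d_s$ of them are inner ($|z|<1$) and $d_s$ are outer. We say that an inner wave \emph{leaves} $t_{s-1}$ and \emph{reaches} $t_s$, and that an outer wave does the opposite.

A wave is \emph{slow} if it tends to a point of $\T$ as $\lambda\to0$. The waves that tend to a zero $\zeta$ of order $2r$ are
\begin{equation}\label{eq:roots}
z=\zeta\exp\bigl(\ii g_s(\zeta)\mu+O(\mu^2)\bigr),\qquad \mu^{2r}=\lambda .
\end{equation}
Half of them are inner. Their distances from $\T$, from $\zeta$ and from each other are $\asymp|\lambda|^{1/(2r)}$. If the symbol has order $2r$, each slow wave belongs to a run.

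Each $u^s$ in Lemma \ref{lem:match} is a linear combination of the sequences $z^j$. Let $\xi_z$ be the value of the term in $z^j$ at the breakpoint that $z$ leaves. Its value at the breakpoint that $z$ reaches is $e_z\xi_z$, where $e_z=z^{n_s}$ for inner waves and $e_z=z^{-n_s}$ for outer ones. Letting $w,w'$ range over the $d_s+d_{s+1}$ waves that leave $t_s$, define
\begin{equation}\label{eq:lag}
P_s(z)=z^{-d_{s+1}}\prod_w(z-w),\qquad
p_w(z)=\frac{P_s(z)}{P_s'(w)(z-w)}=\Bigl(\frac wz\Bigr)^{d_{s+1}}\prod_{w'\ne w}\frac{z-w'}{w-w'} .
\end{equation}
The $p_w$ form the Lagrange basis of $\Pi_s$. Hence \eqref{eq:match} is equivalent to $\xi=\Sigma\xi$, where
\[
\Sigma_{wz}=\pm p_w(z)e_z\quad\text{if $z$ reaches the breakpoint that $w$ leaves,}
\]
and $\Sigma_{wz}=0$ otherwise. The sign is negative when $w$ and $z$ belong to the same step. We call $\Sigma_{wz}$ the \emph{entry}, and $p_w(z)$ the \emph{coefficient}, from $z$ to $w$. The size of $\Sigma$ does not depend on $n$, and
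\begin{equation}\label{eq:det}
\lambda\text{ is an eigenvalue of }K_n\iff\det(I-\Sigma)=0 .
\end{equation}

\section{The ALIF method}\label{sec:alif}

\subsection{The iteration matrix}

We adopt the setting of \cite{BC}. A filter is an even, nonnegative, bounded, measurable function $k$ with support in $[-1,1]$ and integral $1$. The length function $L:[0,1]\to(0,\infty)$ is measured in grid points and does not depend on $n$. Signals are extended by zero. The inner loop of Discrete ALIF applies the powers of $I-K_n$ to the signal, and the matrix and its symbol are
\[
K_n=\left[\frac{k((i-j)/L(x_i))}{L(x_i)}\right]_{i,j=0}^{n-1},\qquad
\kappa(x,\theta)=\frac1{L(x)}\sum_{l\in\mathbb Z}k\Bigl(\frac l{L(x)}\Bigr)e^{\ii l\theta}.
\]
The loop converges for every signal if $\rho(I-K_n)<1$, and it diverges for almost every signal if $\rho(I-K_n)>1$.

By a \emph{step function} we mean a function that is constant on each of finitely many intervals of positive length partitioning $[0,1]$. For such an $L$, the matrix $K_n$ has the form \eqref{eq:K}, with $a_s(e^{\ii\theta})=\kappa(x,\theta)$ for $x$ in step $s$.

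\subsection{The conjecture for large matrices}

Conjecture 2$'$ of \cite{BC} states that the inner loop converges if $0\le\kappa\le2$ and either $L$ is a step function or $k$ and $L$ are continuous. The counterexample in \cite[Section 5]{BC} leaves the following weaker statement undecided.

\begin{question}
Let $L$ be a step function and let $0\le\kappa\le2$. Does the inner loop converge for all sufficiently large $n$? If not, which property of $\kappa$ guarantees that it does?
\end{question}

\section{Convergence for large $n$}\label{sec:conv}

We first show that the jumps of $L$ create no outliers. The proof combines two classical ideas, limit operators \cite{RRS} and the invertibility of paired convolution operators \cite{GF}.

\begin{theorem}\label{thm:out}
Let $L$ be a step function, or let $k$ and $L$ be continuous. Then the largest distance from an eigenvalue of $K_n$ to the range of $\kappa$ tends to zero. In particular, if $0<\kappa<2$, then $\limsup_n\rho(I-K_n)<1$.
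\end{theorem}
\begin{proof}
The range is compact, and the bandwidths and entries of the $K_n$ are bounded. If the claim fails, a subsequence of eigenvalues converges to some $\lambda$ outside the range. Normalize the eigenvectors so that their largest entry has modulus one, and let $j_n$ be its index. Passing to a subsequence, either $j_n$ stays at bounded distance from a given $N_s$, or its distance from all of them diverges (in the continuous case take $N_0=0$ and $N_1=n$). Move the origin to $N_s$ in the first case and to $j_n$ in the second.

A further subsequence converges pointwise to a bounded sequence $u\ne0$ with
\[
(b(S)u)_j=0\quad(j<0),\qquad(\tilde b(S)u)_j=0\quad(j\ge0).
\]
Each of $b,\tilde b$ is either the constant $1$, which accounts for the extension by zero, or the Laurent polynomial $\kappa(x,\cdot)-\lambda$ for some $x$. Let $d,\tilde d$ be their degrees. Neither vanishes on $\T$, so each has half of its roots inside $\T$.

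For $j<d$, the sequence $u$ agrees with a solution $f$ of $b(S)f=0$. As $u$ is bounded, $f$ involves only the $d$ outer roots of $b$. Similarly, for $j\ge-\tilde d$, it agrees with a solution $\tilde f$ that involves only the $\tilde d$ inner roots of $\tilde b$. Thus $f-\tilde f$ satisfies a recurrence of order $d+\tilde d$ and vanishes at $d+\tilde d$ consecutive indices, so $f=\tilde f$. The two sets of roots are disjoint. Hence $f=\tilde f=0$ and $u=0$, a contradiction.
\end{proof}

Only eigenvalues close to $0$ or $2$ can therefore cause divergence. The next result shows how close they must be.

\begin{theorem}\label{thm:bound}
If $L$ is a step function and $0\le\kappa\le2$, then $\rho(I-K_n)\le1+Cn^{-2}$, where $C$ depends on $k$ and $L$.
\end{theorem}
\begin{proof}
Let $n$ be large. By Lemma \ref{lem:sector}(a), there are $R$ and $\lambda_0\le2/5$ such that every eigenvalue with $|\lambda|\le\lambda_0$ satisfies $|\lambda|\le Rn^{-2}$ or $\lambda\notin\Omega$. In the second case $|1-\lambda|^2\le1-\sqrt2|\lambda|+|\lambda|^2$, so
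\begin{equation}\label{eq:in}
|1-\lambda|\le1-|\lambda|/2 .
\end{equation}
The same reasoning applies near $2$, since $2I-K_n$ has the form \eqref{eq:K} with the nonnegative symbols $2-a_s$. By Theorem \ref{thm:out}, all the remaining eigenvalues satisfy $|1-\lambda|\le1-\lambda_0/2$.
\end{proof}

To remove the term $Cn^{-2}$ we must understand how the runs interact. By Lemma \ref{lem:coef}, a slow wave of a run $B$ excites a different run $A$ with a coefficient $O(\delta^{1-\sigma_{AB}(s)})$, where $\delta=|\lambda|^{1/(2r)}$. This coefficient need not be small. For a compatible pattern, however, the amplitudes can be rescaled so that all these coefficients tend to zero at once, and the runs decouple.

\begin{theorem}\label{thm:conv}
Let $L$ be a step function and let $0\le\kappa<2$. Suppose that the symbol has order $2r$ and a compatible zero pattern. Then the inner loop converges for all sufficiently large $n$. If $\kappa$ has at least one zero, then
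\[
\rho(I-K_n)=1-\Lambda_*n^{-2r}+o(n^{-2r}).
\]
\end{theorem}
\begin{proof}
If there are no zeros, apply Theorem \ref{thm:out}. Otherwise take $R>2\Lambda_*$ and $\lambda_0\le2/5$ as in Lemma \ref{lem:sector}(b), and let $n$ be large. The eigenvalues with $|\lambda|>\lambda_0$ satisfy $|1-\lambda|\le1-c$, by Theorem \ref{thm:out}. Those with $Rn^{-2r}\le|\lambda|\le\lambda_0$ lie outside $\Omega$, so \eqref{eq:in} gives $|1-\lambda|\le1-\Lambda_*n^{-2r}$.

For the others we use Lemma \ref{lem:limit} and Hurwitz's theorem. Each number $n^{2r}\lambda$ is within $o(1)$ of an eigenvalue of one of the problems \eqref{eq:dir}, and one of these numbers tends to $\Lambda_*$. The formula follows from $|1-\lambda|=1-\re\lambda+O(|\lambda|^2)$.
\end{proof}

If $\kappa$ attains the value $2$, the same proof gives convergence, provided that $2-\kappa$ also has some order $2r'$ and a compatible pattern.

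\begin{example}
In the counterexample of \cite[Section 5]{BC} one has $\kappa<2$, and the $a_s$ are positive multiples of three trigonometric polynomials $f_1,f_2,f_3$. The factorizations given there show that $f_1>0$, and that $f_2$ and $f_3$ are equal to $1+\cos\theta$ times a strictly positive function. The symbol thus has order $2$. All its runs have frequency $-1$, so their intervals are disjoint. Wherever the breakpoints are placed, the inner loop converges for all large $n$.
\end{example}

\begin{example}\label{ex:spline}
The B-spline filter of order $2r$ is the convolution of $2r$ uniform densities on $[-\frac1{2r},\frac1{2r}]$. On a step where $L=rq$, with $q$ a positive integer, Poisson summation gives
\[
a_s(e^{\ii\theta})=\Bigl(\frac{2\sin(q\theta/2)}q\Bigr)^{2r}\sum_{l\in\mathbb Z}(\theta+2\pi l)^{-2r},\qquad 0\le a_s\le a_s(1)=1 .
\]
The zeros are the $q$th roots of unity other than $1$. They have order $2r$, and $c_s(e^{\ii\theta})=\sum_l(\theta+2\pi l)^{-2r}$. This sum is strictly convex on $(0,2\pi)$ and symmetric about $\pi$, so it is strictly decreasing on $(0,\pi]$.

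If the integers $q$ of adjacent steps are coprime, every run is a single step, and Theorem \ref{thm:conv} applies. For the triangular filter ($r=1$) it also applies whenever there are only two steps, since a partial overlap requires three.
\end{example}

\section{Divergence for large $n$}\label{sec:div}

When the pattern is not compatible, a wave can travel to the right in one run, come back in another, and be amplified by the two conversions. We first describe this mechanism, and then use it twice.

\subsection{Loops}\label{sub:loop}

Let the symbol have order $2r$. Write $\lambda=(\nu/n)^{2r}$, where $c\le|\nu|\le C\log n$ and $\arg\nu$ is close to $3\pi/(8r)$. Then $\arg\lambda$ is close to $3\pi/4$. The slow waves with $\mu=\pm\nu/n$ in \eqref{eq:roots} are called \emph{principal}. For them, as $n\to\infty$,
\begin{equation}\label{eq:prop}
e_z=\zeta^{\pm n_s}\exp\bigl(\ii\alpha_sg_s(\zeta)\nu\bigr)(1+o(1)).
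\end{equation}
For the other slow waves $\nu$ is replaced by $\nu e^{\ii\pi l/r}$ with $1\le l<r$, whose imaginary part is at least $(1+c)\im\nu$. A wave that is not slow has $|e_z|\le e^{-cn}$, while all coefficients are $O(n^C)$ by Lemma \ref{lem:coef}(i). Deleting its row and column changes $\det(I-\Sigma)$ by $o(1)$, and we do so from now on.

Take runs $A,B$ with $\zeta_B\ne\zeta_A^{\pm1}$, and breakpoints $t_i<t_j$ in $\overline{J_A}\cap\overline{J_B}$. Suppose that $j=i+1$ or $r=1$. Suppose also that the exceptional case of Lemma \ref{lem:coef}(iii) occurs neither for $B$ at $t_i$ nor for $A$ at $t_j$. Below, $\zeta$ ranges over the set $\{\zeta_A,\bar\zeta_A\}$ and $\eta$ over $\{\zeta_B,\bar\zeta_B\}$.

The \emph{loop} consists of the entries of $\Sigma$ that do the following. They carry the principal inner wave of each frequency $\zeta$ from $t_i$ to $t_j$, convert it there into the principal outer waves of frequencies $\eta$, carry each of these back to $t_i$, and convert them back. By \eqref{eq:lag}, \eqref{eq:prop} and Lemma \ref{lem:coef}(iii)--(iv), the product of these blocks is
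\begin{equation}\label{eq:loop}
\mathcal L=(\nu/n)^{2-\Delta}e^{\ii\beta\nu}\bigl(G_N+o(1)\bigr),\qquad G_N=X\diag(\eta^{-N})\,Y\diag(\zeta^N),
\end{equation}
where
\[
\Delta=\sigma_{AB}(i)-\sigma_{AB}(j),\qquad
\beta=\sum_{i<s\le j}\alpha_s\bigl(g_s(\zeta_A)+g_s(\zeta_B)\bigr),\qquad N=N_j-N_i .
\]
The matrices $X$ and $Y^T$ do not depend on $n$ or $\nu$. They are obtained from the Cauchy matrix $[1/(\eta-\zeta)]_{\zeta,\eta}$ by multiplying rows and columns by nonzero numbers.

We claim that
\begin{equation}\label{eq:good}
\|G_N\|\le C,\qquad\rho(G_N)\ge c
\end{equation}
for all $n$ if $-1\notin\{\zeta_A,\zeta_B\}$, and for infinitely many $n$ otherwise. Here the frequency $1$ does not occur, because $a_s(1)$ is the maximum of $a_s$ on $\T$. In the first case the Cauchy matrix is an invertible $2\times2$ matrix, so $|\det G_N|$ is a nonzero constant. In the second case $\tr G_N=C_1\omega^N+C_2\bar\omega^N$, with $C_1\ne0$ and $\omega\in\T\setminus\mathbb R$. Then
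\[
|\tr G_{N+1}-\bar\omega\tr G_N|=|C_1(\omega-\bar\omega)|,
\]
so \eqref{eq:good} holds for at least one of any two consecutive values of $N$. Every large value is taken, since $N\to\infty$ and $N$ changes by at most one when $n$ increases by one. The constants in \eqref{eq:good} depend only on the frequencies and on upper and lower bounds for the moduli of the multipliers.

\subsection{B-spline filters}

By Example \ref{ex:spline}, the lengths $3r$ and $5r$ give convergence for large $n$. Replacing $5r$ by $6r$ reverses the outcome.

\begin{theorem}\label{thm:spline}
Let $k$ be the B-spline filter of order $2r\ge6$. Let $L$ have two steps, with values $3r$ and $6r$ and any breakpoint $t_1\in(0,1)$. Then $0\le\kappa\le1$ and, for all sufficiently large $n$,
\[
\rho(I-K_n)\ge1+c\Bigl(\frac{\log n}n\Bigr)^{2r}.
\]
\end{theorem}
\begin{proof}
The runs of frequencies $e^{\pm2\pi\ii/3}$ occupy both steps; let $\mathcal A$ be the family of their waves. The runs of frequencies $e^{\pm\pi\ii/3}$ and $-1$ occupy the second step; let $\mathcal B$ be the family of their waves. Consider the loop with $\zeta_A=e^{2\pi\ii/3}$, $\zeta_B=e^{\pi\ii/3}$, $i=1$ and $j=2$. We have $\sigma_{AB}(1)=r$ and $\sigma_{AB}(2)=0$, so $\Delta=r>2$.

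Choose $\nu_0$ with argument $3\pi/(8r)$ such that
\[
\delta^{2-\Delta}e^{-\beta\im\nu_0}=1,\qquad\delta=|\nu_0|/n .
\]
Then $\beta\im\nu_0\sim(\Delta-2)\log n$. Put $\nu=\nu_0+\tau/\beta$, with $\tau$ in a fixed disc, and
\[
\chi=\delta^{1+\sigma_{AB}(j)}e^{-\alpha_jg_j(\zeta_A)\im\nu_0},
\qquad\text{so that}\qquad
\chi^{-1}=\delta^{1-\sigma_{AB}(i)}e^{-\alpha_jg_j(\zeta_B)\im\nu_0}.
\]
The entries of $\Sigma$ have the following three properties.
\begin{enumerate}
\item An entry between two waves of the same family is $o(1)$.
\item An entry from $z\in\mathcal A$ to $\mathcal B$ is $O(\chi)$, and it is $o(\chi)$ unless $z$ is a wave of the loop.
\item An entry from $z\in\mathcal B$ to $\mathcal A$ is $O(\chi^{-1})$, and it is $o(\chi^{-1})$ unless $z$ is a wave of the loop.
\end{enumerate}
All three follow from Lemma \ref{lem:coef}(iii) and \eqref{eq:prop}. For the first, the runs of one family share the same interval, so the coefficients are bounded, while $e_z\to0$. For the second, the coefficients at $t_2$ are $O(\delta)$, and principal waves decay least. The coefficients at $t_1$ are $O(\delta^{r+1})$, whereas $\chi\ge\delta^{r-1}$. For the third, the coefficients are $O(\delta^{1-r})$ at $t_1$ and $O(\delta)$ at $t_2$, and $g_2(-1)>g_2(\zeta_B)$ by Example \ref{ex:spline}.

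Divide the amplitudes in $\mathcal B$ by $\chi$. After this similarity $\Sigma$ is bounded, and all its columns tend to zero except those of the waves of the loop. Therefore
\begin{equation}\label{eq:red}
\det(I-\Sigma)=\det(I-\mathcal L)+o(1)=\det(I-e^{\ii\tau}G)+o(1),
\end{equation}
where $G$ is $G_N$ times a number of modulus one that does not depend on $\tau$. By \eqref{eq:good} and Lemma \ref{lem:zero}, the determinant has a zero with $|\tau|\le C$ for all large $n$. By \eqref{eq:det}, $K_n$ has an eigenvalue $(\nu_0/n)^{2r}(1+o(1))$. Its real part is at most $-c(\log n/n)^{2r}$.
\end{proof}

\subsection{Necessity of the compatibility condition}

\begin{theorem}\label{thm:div}
Let $r=1$ or $r\ge3$. Fix the steps, and fix finite sets $Z_s\subset\T\setminus\{1\}$, closed under conjugation, that do not form a compatible pattern for the order $2r$. Then there are a continuous filter $k$ and a length function $L$, constant on these steps, such that $0\le\kappa<1$, the symbol has order $2r$ and this zero pattern, and $\rho(I-K_n)>1$ for infinitely many $n$.

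If two runs with nonreal frequencies violate compatibility, one can obtain $\rho(I-K_n)>1$ for all large $n$. For $r=1$, both statements hold with the stronger inequality $\rho(I-K_n)\ge1+cn^{-2}$.
\end{theorem}
\begin{proof}
Let $A,B$ violate compatibility. Runs of equal or conjugate frequencies have equal or disjoint intervals, so $\zeta_B\ne\zeta_A^{\pm1}$. If $r\ge3$, choose consecutive breakpoints $t_i<t_j$ at which $\sigma_{AB}$ takes different values. If $r=1$, let $(t_i,t_j)=J_A\cap J_B$. After exchanging $A$ and $B$ if necessary, we have $\Delta\ge r$ in the first case, and $\sigma_{AB}(i)=1$, $\sigma_{AB}(j)=-1$ in the second.

Call a pair $(s,\zeta)$, and its waves, \emph{selected} if $i<s\le j$ and $\zeta\in\{\zeta_A^{\pm1},\zeta_B^{\pm1}\}$. The selected waves form two families $\mathcal A$ and $\mathcal B$, according to their frequency. For small $\ve>0$, Lemma \ref{lem:real} provides $k$ and $L$ with $g_s(\zeta)\asymp\ve^{-1}$ for the selected pairs and $g_s(\zeta)\asymp\ve^{-2}$ for the others. Hence $\beta\asymp\ve^{-1}$, and the assumptions of Section \ref{sub:loop} hold.

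\emph{The case $r\ge3$.} Choose $\nu_0$, $\nu$ and $\chi$ as in the proof of Theorem \ref{thm:spline}. For large $n$, a slow wave that is not selected has $|e_z|\le n^{-c/\ve}$, with $c$ independent of $\ve$. The coefficients between slow waves are $O(n^r)$, and the number of waves does not depend on $\ve$. So we can fix $\ve$ so small that deleting the unselected waves changes $\det(I-\Sigma)$ by $o(1)$.

All remaining waves belong to step $j$, and the coefficients within a family are bounded. The coefficients from $\mathcal A$ to $\mathcal B$ are $O(\delta^{1+\sigma_{AB}(j)})$ at $t_j$, and this bound improves by a factor $\delta^\Delta$ at $t_i$. Those from $\mathcal B$ to $\mathcal A$ are $O(\delta^{1-\sigma_{AB}(i)})$ at $t_i$, with the same improvement at $t_j$. Thus properties 1--3 of that proof hold, and so does \eqref{eq:red}. We obtain an eigenvalue with negative real part for every large $n$ that satisfies \eqref{eq:good}.

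\emph{The case $r=1$.} Now $\Delta=2$, and the amplification comes from $\ve$. Choose $\nu_0$ with argument $3\pi/8$ and $e^{-\beta\im\nu_0}=\ve^2$. Put $\nu=\nu_0+\tau/\beta$, with $\tau$ in a fixed disc. We let $n\to\infty$ first and $\ve\to0$ afterwards, and $o(1)$ refers to this double limit.

By Lemma \ref{lem:coef}(iv), the coefficients between slow waves can be replaced by their limits as $n\to\infty$, which are $O(\ve^{-2})$. An unselected slow wave has $|e_z|\le e^{-c/\ve}$, so it can be deleted. A selected wave has $|e_z|\le\ve^c$. Between selected waves of the same run the limits are $O(1)$, and those used by the loop have modulus $\asymp1$. Between different runs, the only nonzero limits are the conversions from $\mathcal B$ to $\mathcal A$ at $t_i$ and from $\mathcal A$ to $\mathcal B$ at $t_j$. These have modulus $\asymp\ve^{-1}$.

The determinant of $I-\Sigma$ is a fixed polynomial in the products of the entries along simple cycles. A cycle contains the same number $l\ge0$ of conversions of each kind. It must then cross every step of $(t_i,t_j)$ at least $l$ times to the right in $\mathcal A$, and at least $l$ times to the left in $\mathcal B$. Its product is therefore
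\[
O\bigl((\ve^{-2}e^{-\beta\im\nu_0})^l\bigr)=O(1),
\]
and it is $o(1)$ if the cycle contains any further wave. Only the cycles made of entries of the loop survive. This proves \eqref{eq:red}, with $G$ equal to $\ve^2G_N$ times a number of modulus one.

The multipliers in $\ve X$ and $\ve Y$ can be taken of modulus $\asymp1$. So $\ve^2G_N$ satisfies \eqref{eq:good} with constants independent of $\ve$, for all $n$ or for infinitely many $n$ as before. Fix a small $\ve$. For each such large $n$, Lemma \ref{lem:zero} gives a zero with $|\tau|\le C$. Since $\beta|\nu_0|\asymp\log(1/\ve)$, the ratio $\nu/\nu_0$ is close to $1$. The eigenvalue $\lambda=\nu^2/n^2$ thus satisfies $\re\lambda\le-|\nu_0|^2/(2n^2)$.
\end{proof}

\begin{example}
Take $r=1$ and three steps, with $Z_1=\{\pm\ii\}$, $Z_3=\{e^{\pm2\pi\ii/3}\}$ and $Z_2=Z_1\cup Z_3$. Theorem \ref{thm:div} gives a filter and a length function with $\rho(I-K_n)\ge1+cn^{-2}$ for all large $n$. The exponent in Theorem \ref{thm:bound} is therefore optimal.
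\end{example}

\section{Conclusions}

For step length functions, the condition $0\le\kappa\le2$ does not imply convergence of the ALIF inner loop, even for large $n$. It does imply $\rho(I-K_n)\le1+Cn^{-2}$. The divergence found in \cite{BC} disappears as $n$ grows, while the divergence constructed here persists because two frequencies feed each other across the jumps of $L$.

Among symbols with $0\le\kappa<2$ and order $2r\ne4$, Theorems \ref{thm:conv} and \ref{thm:div} show that a zero pattern guarantees convergence for all large $n$ exactly when it is compatible. We do not claim that every symbol with an incompatible pattern leads to divergence. For order $4$ we have proved only sufficiency. We have no criterion for zeros of mixed orders, or for continuous length functions whose symbol touches $0$ or $2$. Finally, $K_n$ is not normal, so the spectral radius does not control the transient growth of the iterates.

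\appendix
\section{Appendix: Technical results}\label{sec:app}

Lemmas \ref{lem:coef}--\ref{lem:limit} concern arbitrary matrices of the form \eqref{eq:K} with $a_s\ge0$ on $\T$.

\subsection{Scattering coefficients}

\begin{lemma}\label{lem:coef}
Let $\lambda\to0$ in $\Omega$. Let $w$ leave $t_s$ and let $z$ reach $t_s$.
\begin{enumerate}
\item[(i)] We always have $p_w(z)=O(|\lambda|^{-C})$.
\item[(ii)] If $w$ and $z$ tend to double zeros on $\T$ of their symbols, then $p_w(z)=O(1)$.
\item[(iii)] Let the symbol have order $2r$, and let $w$ and $z$ belong to the runs $A$ and $B$. Fix a branch $\mu$ of $\lambda^{1/(2r)}$ and put $\delta=|\mu|$. Then $P_s'(w)/\mu^{\sigma_A(s)-1}$ has a nonzero limit. The ratio $P_s(z)/\mu^{\sigma_B(s)}$ has a limit, which is nonzero except when $t_s\in J_B$ and $g_s(\zeta_B)=g_{s+1}(\zeta_B)$. Moreover,
\[
p_w(z)=O(1)\ \text{ if }A=B,\qquad p_w(z)=O(\delta^{1-\sigma_{AB}(s)})\ \text{ if }A\ne B.
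\]
\item[(iv)] If in addition $r=1$, then $p_w(z)$ has a limit. For $A=B$ its modulus is at most $2$. If $z$ and $w$ lie in different steps of the same run, it equals $2g/(g+g')$, where $g,g'$ are the numbers $g_s(\zeta_A),g_{s+1}(\zeta_A)$ and $g$ belongs to the step of $z$. For $A\ne B$ the limit is zero unless $\sigma_{AB}(s)=1$, in which case its modulus is
\[
\frac{2\sqrt{a_s(\zeta_B)+a_{s+1}(\zeta_B)}}{|\zeta_B-\zeta_A|\bigl(\sqrt{c_s(\zeta_A)}+\sqrt{c_{s+1}(\zeta_A)}\bigr)} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
All waves are bounded and bounded away from $0$. We use the product in \eqref{eq:lag}.

(i) For $d_s\ge1$, the discriminant of $z^{d_s}(a_s(z)-\lambda)$ is a nonzero polynomial in $\lambda$. So two waves of the same step are at distance at least $c|\lambda|^C$. Two waves of different steps that leave $t_s$ lie on opposite sides of $\T$, each at distance at least $c|\lambda|^{1/2}$ from it.

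(ii) Let $w\to\zeta$. The other waves that leave $t_s$ and tend to $\zeta$ belong to the adjacent step. Let $l$ be their number. If $l\ge1$, they lie on the opposite side of $\T$, at distance $\asymp|\lambda|^{1/(2l)}$ from both $w$ and $\zeta$. So the denominator is $\asymp|\lambda|^{1/2}$ if $l\ge1$, and $\asymp1$ if $l=0$. If $z\to\zeta$, the corresponding $l$ factors give the same upper bound for the numerator. Otherwise, the second wave of the double zero approached by $z$ leaves $t_s$, and it gives a factor $O(|\lambda|^{1/2})$ in the numerator.

(iii) Exactly $\sigma_A(s)$ of the waves that leave $t_s$ tend to $\zeta_A$. By \eqref{eq:roots}, the difference of two waves that tend to the same point, divided by $\mu$, has a limit. This limit is nonzero if they belong to the same step or lie on opposite sides of $\T$. It is also nonzero if the values of $g$ on their steps differ. This gives the two limits and the case $A=B$. If $A\ne B$, then $\zeta_A\ne\zeta_B$, because runs are maximal. Hence $|z-w|\asymp1$, and the last bound follows.

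(iv) Let $A=B$. If $\sigma_A(s)=1$, the limit is $1$. If $\sigma_A(s)=2$, it is the limit of $(z-w')/(w-w')$, where $w'$ is the other wave of $A$ that leaves $t_s$. By \eqref{eq:roots} this is $2g/(g+g')$ for different steps and $(g'-g)/(g+g')$ for the same step.

For $A\ne B$, by (iii) only the case $\sigma_A(s)=2$, $\sigma_B(s)=1$ remains. The limit $P^0$ of $P_s$ is built from the outer roots of $a_s$, the inner roots of $a_{s+1}$, and their zeros on $\T$ with half multiplicity. Thus $|P^0|^2=\gamma^2a_sa_{s+1}$ on $\T$ for some $\gamma>0$. Factoring out the small differences, we find
\[
|P_s'(w)|\sim\gamma\sqrt{c_sc_{s+1}}\,(g_s+g_{s+1})\delta=\gamma(\sqrt{c_s}+\sqrt{c_{s+1}})\delta,
\qquad |P_s(z)|\sim2\gamma\sqrt{a_s+a_{s+1}}\,\delta .
\]
The first expression is evaluated at $\zeta_A$. The second is evaluated at $\zeta_B$, where exactly one of $a_s,a_{s+1}$ vanishes.
\end{proof}

\subsection{Small eigenvalues}

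\begin{lemma}\label{lem:pot}
For a compatible pattern there are real numbers $\phi_A\le1$ such that
\begin{equation}\label{eq:pot}
|\sigma_{AB}(s)-\phi_A+\phi_B|<1\qquad\text{whenever }t_s\in\overline{J_A}\cap\overline{J_B}.
\end{equation}
\end{lemma}
\begin{proof}
For $r=1$, let $\phi_A$ be the length of $J_A$. Then $|\phi_A-\phi_B|<1$, and $\sigma_{AB}(s)=1$ implies $J_B\subsetneq J_A$, hence $\phi_A>\phi_B$.

For $r\ge2$, let $\phi_A=-r$ if $J_A$ is strictly contained in the interval of another run, and $\phi_A=0$ otherwise. We use the geometric description in Section \ref{sub:runs}. If $t_s$ is interior to some run, then $\sigma_A(s)-\phi_A=2r$ for every $A$ with $t_s\in\overline{J_A}$. If not, then $\sigma_A(s)-\phi_A=r$ for every such $A$.
\end{proof}

\begin{lemma}\label{lem:sector}
Suppose that either {\rm(a)} the zeros are arbitrary, and we set $r=1$, or {\rm(b)} the symbol has order $2r$ and a compatible pattern. Then there are $R,\lambda_0>0$ such that, for large $n$, $K_n$ has no eigenvalue $\lambda\in\Omega$ with $Rn^{-2r}\le|\lambda|\le\lambda_0$.
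\end{lemma}
\begin{proof}
Let $\lambda_0$ be small and $R\ge1$, so that $\delta=|\lambda|^{1/(2r)}\ge1/n$. Suppose that $\xi=\Sigma\xi$. In case (a), let $\mathcal S$ be the set of waves that tend to double zeros on $\T$. In case (b), let $\mathcal S$ be the set of all slow waves, and multiply the amplitudes in each run $A$ by $\delta^{\phi_A}$.

By Lemma \ref{lem:coef} and \eqref{eq:pot}, the coefficients between waves of $\mathcal S$ are now bounded, and all the others are $O(n^C)$. By \eqref{eq:roots}, $|e_z|\le e^{-cn\delta}$ in $\mathcal S$. Every other wave is at distance at least $cn^{-1/2}$ from $\T$, so it has $|e_z|\le e^{-c\sqrt n}$. Let $M$ and $M'$ be the largest moduli of the amplitudes inside and outside $\mathcal S$. With constants independent of $R$,
\[
M\le Ce^{-cR^{1/(2r)}}M+n^Ce^{-c\sqrt n}M',\qquad M'\le n^CM+n^Ce^{-c\sqrt n}M' .
\]
For large $R$ and $n$ this forces $M=M'=0$.
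\end{proof}

\begin{lemma}\label{lem:limit}
Let the symbol have order $2r$ and a compatible pattern. There are holomorphic functions $D_n(\Lambda)$, defined for $|\Lambda|<cn^{2r}$, that vanish exactly when $\Lambda n^{-2r}$ is an eigenvalue of $K_n$. They converge locally uniformly to an entire function whose zeros are the eigenvalues of the problems \eqref{eq:dir}.
\end{lemma}
\begin{proof}
Put $\lambda=\Lambda n^{-2r}$. We write \eqref{eq:match} as a square linear system of size $2\sum_sd_s$ and let $D_n$ be its determinant.

\emph{The unknowns.} Group the roots of $a_s-\lambda$ according to whether their limit as $\lambda\to0$ is inside $\T$, outside $\T$, or a given $\zeta\in Z_s$. The corresponding monic factors are holomorphic near $\lambda=0$. Accordingly,
\[
u^s_j=f^s_j+\tilde f^s_j+\sum_An^{\phi_A}\zeta_A^{\,j}\,v_A^s(j/n),
\]
where the sum is over the runs that contain step $s$. The sequences $f^s$ and $\tilde f^s$ are annihilated by the inner and the outer factor. The function $v^s_A$ solves the monic differential equation of order $2r$ whose characteristic roots are the numbers $n\log(z/\zeta_A)$, with $z$ in the group of $\zeta_A$. Its coefficients are holomorphic in $\Lambda$. The expansion \eqref{eq:roots} holds for every argument of $\lambda$, so they converge locally uniformly to those of $v^{(2r)}=(-1)^r\Lambda v/c_s(\zeta_A)$.

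As unknowns we take the Cauchy data of $v^s_A$ at $t_{s-1}$, the initial values of $n^{-2}f^s$ starting at $N_{s-1}$, and those of $n^{-2}\tilde f^s$ starting at $N_s$. For bounded unknowns, $f^s$ and $\tilde f^{s+1}$ are $O(e^{-cn})$ near $N_s$.

\emph{The equations at $t_s$.} Let $F_\lambda$ be the product of the outer factor of step $s$ and the inner factor of step $s+1$. Let $Q(z)=z^{-d_{s+1}}\prod_A(z-\zeta_A)^{\sigma_A(s)}$, where $A$ ranges over the runs with $t_s\in\overline{J_A}$. By partial fractions, a basis of $\Pi_s$ is given by
\[
z^lQ\quad(0\le l<\deg F_\lambda),\qquad F_\lambda Q\,(z-\zeta_A)^{l-\sigma_A(s)}\quad(0\le l<\sigma_A(s)).
\]
Multiply the equations of the first group by $n^{-2}$. Since $\phi_A\le1$, the functions $v_A$ disappear in the limit. The limit equations say that $Q(S)(f^{s+1}-\tilde f^s)$, which lies in $\ker F_0(S)$, has zero initial values. The polynomials $Q$ and $F_0$ have no common root, so $f^{s+1}=\tilde f^s$. These equations are therefore equivalent to $f^{s+1}=\tilde f^s=0$.

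The polynomials of the second group annihilate $f^{s+1}$ and $\tilde f^s$ exactly. If $p=(z-\zeta)^lq$, Taylor's formula gives
\[
\bigl(p(S)[\zeta^jv(j/n)]\bigr)_{N_s}=\zeta^{N_s+l}n^{-l}\bigl(q(\zeta)v^{(l)}(t_s)+O(1/n)\bigr).
\]
Multiply the equation indexed by $(A,l)$ by $\zeta_A^{-N_s}n^{l-\phi_A}$. A run $B\ne A$ then contributes $O(n^{l-\phi_A+\phi_B-\sigma_B(s)})$. This tends to zero by \eqref{eq:pot}, because $l\le\sigma_A(s)-1$. The limit equation says that the $l$th derivatives of $v_A^s$ and $v_A^{s+1}$ agree at $t_s$, where $v_A$ is taken to be zero outside its run.

These are $2r$ continuity conditions at each breakpoint inside $J_A$, and $r$ Dirichlet conditions at each end. So the matrix of the system converges locally uniformly, and its limit is singular exactly when one of the problems \eqref{eq:dir} has a nonzero solution.
\end{proof}

\subsection{Auxiliary results for the counterexamples}

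\begin{lemma}\label{lem:zero}
Given $c,C>0$, there are $T,\gamma>0$ with the following property. Let $G$ be a matrix of size at most $2$ with $\|G\|\le C$ and $\rho(G)\ge c$. Then every holomorphic function $f$ on $|\tau|<T$ with $|f(\tau)-\det(I-e^{\ii\tau}G)|\le\gamma$ has a zero.
\end{lemma}
\begin{proof}
Otherwise, letting $T\to\infty$ and $\gamma\to0$, we find zero-free functions that converge locally uniformly to $\det(I-e^{\ii\tau}G_*)$, with $\rho(G_*)\ge c$. This limit has a zero and does not vanish identically, which contradicts Hurwitz's theorem.
\end{proof}

The last lemma uses the device of \cite[Section 5]{BC}: suitably chosen lengths sample the filter at different points, so the symbols of the steps can be prescribed independently.

\begin{lemma}\label{lem:real}
Let $Z_s\subset\T\setminus\{1\}$ be finite and closed under conjugation. For each $\zeta\in Z_s$ choose $\ve_{s,\zeta}\in\{\ve,\ve^2\}$, with the same choice for $\bar\zeta$. For small $\ve>0$ there are a continuous filter and a step length function such that $0\le\kappa<1$ and the symbol has order $2r$ and zero pattern $(Z_s)_s$. The degrees $d_s$ do not depend on $\ve$. As $\ve\to0$, we have $g_s(\zeta)\asymp1/\ve_{s,\zeta}$, and $a_s(\eta)\asymp1$ for each fixed $\eta\in\T\setminus Z_s$.
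\end{lemma}
\begin{proof}
Consider the real polynomials
\[
h_s(z)=(2+z)^M\prod_{\zeta\in Z_s}(z-\zeta)^r\bigl(z-(1+\ve_{s,\zeta})\zeta\bigr)^r .
\]
For $\ve=0$ the product is positive on $[0,\infty)$. By P\'olya's theorem \cite[Section 2.24]{HLP}, if a real polynomial $p$ is positive on $[0,\infty)$, then all the coefficients of $(1+y)^Mp(y)$ are positive for large $M$. Applying this with $z=2y$, we fix $M$ so that every $h_s$ has positive coefficients for $\ve=0$, and hence for small $\ve$.

Let $b_s(z)=\sum_lb_{s,l}z^l$ be the multiple of $h_s(z)h_s(1/z)$ with $b_{s,0}=1$. By the Cauchy--Schwarz inequality, $0\le b_{s,l}\le1$. Let $d$ be the largest degree, and choose distinct primes $L_s>2d+1$. Prescribe $k(l/L_s)=b_{s,l}$ for $|l|\le L_s$. Different steps share only the points $0$ and $\pm1$, where they all prescribe the values $1$ and $0$ respectively.

These finitely many values are interpolated by a continuous, even, nonnegative function with support $[-1,1]$, whose integral can be given any positive value. We choose the value $1$. With $L=L_s$ on step $s$ we get $a_s=b_s/L_s\le(2d+1)/L_s<1$. The remaining claims follow because $a_s\asymp|h_s|^2$ on $\T$, uniformly in $\ve$.
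\end{proof}

\end{document}
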